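\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\nin}{n_{\mathrm{in}}}

\title{A Differential Equation Limit for Batch Normalized Networks\\ and a Duality with Shaped Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch normalization and activation shaping are two remedies for the degeneracy of deep random networks. Shaped networks have differential equation limits, and it has been an open problem to relate the two remedies at that level. We give such a relation for Gaussian multilayer perceptrons at initialization with weakly correlated inputs. The depth $d$, batch size $m$ and width $n$ grow together, with $d\asymp m\asymp\sqrt n$.
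\begin{itemize}
\item The covariance spectrum of a shaped ReLU network, with or without batch normalization, converges to the solution of one explicit differential equation.
\item Matrix inversion exchanges the two remedies. In the limit, the \emph{inverse} covariance of a batch normalized linear network evolves, up to scale, as the covariance of an \emph{unnormalized} shaped ReLU network. This holds for the eigenvalues at every depth and for the eigenvector overlaps between any two depths.
\item For any constant positive amount of shaping, the solution converges exponentially fast to an explicit free generalized inverse Gaussian law.
\end{itemize}
The two remedies turn out to be complementary. For large $m^2/n$, normalization sets the upper edge of this law and shaping sets the lower edge.
\end{abstract}

\section{Introduction}

\citet{martens} and \citet{zhang} found that very deep networks can be trained without batch normalization (BN) if the activation is \emph{shaped}, that is, moved toward the identity as the network grows. In the scaling limits of \citet{lnr} and \citet{linica}, a network of depth $d$ uses
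\begin{equation}
\varphi(x)\approx x+d^{-1/2}h(x),
\end{equation}
and the covariance of a fixed number of inputs converges to the solution of a differential equation in the layer variable. Since shaping can stand in for normalization in practice, \citet[Sections 1.1 and 5]{linica} posed the problem of connecting the two through such an equation.

The difficulty is that BN has no strength parameter to send to zero. For a fixed batch size $m$, one normalized layer moves the covariance by an amount that does not vanish with the width $n$. \citet{linica} met a similar difficulty for the unshaped ReLU, and overcame it by finding a scale on which the jumps are small. For BN, the batch size supplies that scale. In one layer, normalization moves the spectrum by order $1/m$, and the randomness of the weights moves it by order $m/n$. Normalization, shaping and finite width therefore all contribute when $d\asymp m\asymp\sqrt n$.

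We determine the limit in this regime and obtain three results.
\begin{itemize}
\item \textbf{A limit equation (Theorem \ref{thm:limit}).} The eigenvalues of the covariance follow a deterministic flow. Shaping contributes a constant drift, BN contributes a quadratic drift, and finite width contributes a repulsion. The three sizes diverge simultaneously, and we assume nothing about the hidden layers.
\item \textbf{A duality (Theorem \ref{thm:dual}).} The map $x\mapsto1/x$ exchanges the two drifts and preserves the repulsion up to a dilation. Thus BN does to the inverse covariance what shaping does to the covariance. We identify the equivalent shaping strength at every depth.
\item \textbf{The deep limit (Theorem \ref{thm:eq}).} We compute the equilibrium. When both remedies are present, the flow contracts at twice the geometric mean of their strengths, whatever the value of $m^2/n$.
\end{itemize}

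Section \ref{sec:background} defines the networks. Section \ref{sec:results} states the theorems and proves the duality, and Section \ref{sec:conv} proves convergence. The analysis of the limit equation and the single layer estimates are in the appendices.

\subsection{Related Work}

BN was introduced by \citet{ioffe}, and its infinite-width theory is due to \citet{yang}. At finite width, \citet{dan20} proved a rank lower bound of order $\sqrt n$ for linear networks with BN. \citet{dan21} bounded the distance of their representations from orthogonality, assuming a lower bound on the singular values of every layer. \citet{joudaki} bounded the error of the mean field approximation under an ergodicity assumption, and \citet{meterez} studied BN with orthogonal weights and combined it with shaping. These finite-width results are inequalities, and they do not identify a scaling limit.

For unnormalized networks, the closest work is \citet{dyson}. They obtain the spectral flow of a deep \emph{linear} network by sending $d,n\to\infty$ first and $m\to\infty$ afterwards. Their equation is ours with both drifts removed. \citet{haninjiang} use the covariance SDE to study Bayesian inference in shaped networks. At fixed depth, \citet{fanwang} find the spectrum of nonlinear networks on nearly orthogonal inputs. Like them, we use the principle that a nonlinearity acts on such a covariance by adding a multiple of the identity \citep{elkaroui}.

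Several ingredients come from outside deep learning. Multiplicative matrix noise with a constant drift is the matrix Dufresne or Kesten process \citep{rider,gautie}, whose equilibrium is inverse Wishart. The free generalized inverse Gaussian law was found by \citet{feral}. The inversion symmetry and the contractivity of Riccati maps are classical in Kalman filtering \citep{bougerol}, and the use of the projective metric goes back to \citet{birkhoff}. Following resolvents along characteristics is a standard random matrix method \citep{vsw}, and \citet{dyson} use it on the negative real axis, as we do. Our contribution is to show that normalized and shaped networks have this structure, which requires controlling a nonlinear network through a diverging number of layers.

\section{Background on Shaped and Normalized Networks}\label{sec:background}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
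\toprule
Notation & Description & Notation & Description\\
\midrule
$n,\ m$ & Width, batch size & $\|X\|,\ \|X\|_F$ & Operator and Frobenius norms\\
$t=\ell/m$ & Time of layer $\ell$ & $\|X\|_1$ & Trace norm\\
$\tau$ & Limit of $m^2/n$ & $\|X\|_{\max}$ & Largest absolute entry\\
$\alpha(t)$ & Shaping strength & $X\circ Y$ & Entrywise product\\
$\beta$ & $2$ with BN, $0$ without & $\mu(f)$ & $\int f\,d\mu$\\
$L$ & $\sqrt{\log m}$ & $F_c(x)$ & $x/(1+cx)$, for $c\ge0$\\
\bottomrule
\end{tabular}
\caption{Notation. Functions of symmetric matrices act on the eigenvalues.}
\end{table}

For inputs $x^1,\dots,x^m\in\R^{\nin}$ and weight matrices with independent $\cN(0,1)$ entries, define vectors in $\R^n$ by
\begin{equation}
z_1^i=\frac{1}{\sqrt{\nin}}W_{\mathrm{in}}x^i,\qquad
\varphi_\ell^i=\varphi_\ell(\hat z_\ell^i),\qquad
z_{\ell+1}^i=\frac1{\sqrt n}W_\ell\,\varphi_\ell^i .
\end{equation}
The hat acts on the vector $z\in\R^m$ of values that one neuron takes over the batch. We treat two architectures:
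\begin{equation}
\begin{aligned}
&\text{plain:} &&\beta=0, && P=I, && \hat z=z,\\
&\text{batch normalized:} &&\beta=2, && P=I-\tfrac1m\mathbf 1\mathbf 1^\top, && \hat z=\sqrt m\,Pz/|Pz| .
\end{aligned}
\end{equation}
Given a locally Lipschitz schedule $\alpha:[0,\infty)\to[0,\infty)$, the activation is
\begin{equation}
\varphi_\ell(x)=\sqrt{1-\epsilon_\ell^2}\,x+\epsilon_\ell h(x),\qquad
h(x)=\frac{|x|-\sqrt{2/\pi}}{\sqrt{1-2/\pi}},\qquad
\epsilon_\ell^2=\frac{\alpha(\ell/m)}{m}.
\end{equation}
This is the shaped ReLU, adjusted to have mean zero and variance one on a standard Gaussian. With BN, the additive constant is removed by the next layer. The choice $\alpha\equiv0$ gives the linear activation.

The covariance matrices are
\[
V_0=\frac1{\nin}P[\langle x^i,x^j\rangle]_{i,j}P,\qquad V_\ell=\frac1nP[\langle\varphi_\ell^i,\varphi_\ell^j\rangle]_{i,j}P .
\]
Let $\cF_\ell$ be generated by the first $\ell$ layers. Given $\cF_\ell$, the matrix $V_{\ell+1}$ is an average of $n$ independent copies of
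\begin{equation}\label{eq:chain}
P\varphi_{\ell+1}(\hat z)\,\varphi_{\ell+1}(\hat z)^\top P,\qquad\text{where}\quad
z\sim\cN(0,V_\ell),\quad r=|z|/\sqrt m,\quad \hat z=r^{-\beta/2}z .
\end{equation}

\subsection{The Large Batch Regime}

For fixed $m$ and $d\asymp n$, the covariance of a plain shaped network converges to an SDE \citep{lnr}. For $d\ll n$ only its drift survives \citep{linica}. When $m$ grows, the entrywise fluctuations can vanish and still move the spectrum. We therefore study
\begin{equation}
\mu^m_\ell=\frac1m\sum_i\delta_{\lambda_i^\ell},\qquad
\pi^m_{k,\ell}=\frac1m\sum_{i,j}\langle u_i^k,u_j^\ell\rangle^2\,\delta_{(\lambda_i^k,\lambda_j^\ell)},
\end{equation}
where $(\lambda_i^\ell,u_i^\ell)$ are orthonormal eigenpairs of $V_\ell$. The first measure is the spectrum. The second records how the eigenvectors of two layers overlap, and it integrates $f(x)g(y)$ to $\frac1m\Tr f(V_k)g(V_\ell)$.

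\begin{assumption}\label{ass}
Fix $\tau>0$, $\delta\in(0,\frac12)$, and a probability measure $\mu_0$ with mean one and compact support in $(0,\infty)$. As $m\to\infty$, we have $m^2/n=\tau+O(m^{-\delta})$ and $\max_i(V_0)_{ii}=O(1)$. Moreover, there is $X_0\succeq0$ such that, for every fixed $c_*$,
\begin{equation}
\|V_0-X_0\|_1=O(m^{1-\delta}),\qquad
\sup_{0\le c\le c_*}\|F_c(X_0)-\mu_0(F_c)I\|_{\max}=O(L/\sqrt m).
\end{equation}
\end{assumption}

Orthogonal inputs of norm $\sqrt{\nin}$ satisfy this with $X_0=I$. Every $\mu_0$ is realized, with probability tending to one, by the Gram matrix $X_0=O\Lambda O^\top$, where $O$ is Haar orthogonal and $\Lambda$ lists the quantiles of $\mu_0$. Indeed, $u\mapsto u^\top F_c(\Lambda)u$ is Lipschitz on the sphere, so concentration, polarization and a union bound over a grid of $c$ give the entrywise estimate. Centering changes these Gram matrices by $O(1)$ in trace norm. The assumption also allows arbitrary further structure of trace norm $O(m^{1-\delta})$ and bounded diagonal.

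\section{A Spectral Equation and Its Inversion Symmetry}\label{sec:results}

We begin with a heuristic calculation. Suppose that $\Tr V=m$ and that the entries of $V-I$ are small. Then $r^{-2}\approx2-r^2$, and Wick's formula gives the mean effect of BN. The coordinates of $h(z)$ are almost uncorrelated, which gives the mean effect of shaping. Up to scalar factors,
\begin{equation}
\text{BN:}\quad V\mapsto V-\frac2mV^2,\qquad\qquad
\text{shaping:}\quad V\mapsto V+\frac\alpha mI .
\end{equation}
To first order, the BN map is $V^{-1}\mapsto V^{-1}+\frac2mI$, which is the shaping map applied to $V^{-1}$. Finite width adds a noise term $n^{-1/2}V^{1/2}SV^{1/2}$ with $S$ a symmetric Gaussian matrix. To first order this also keeps its form under inversion, which suggests a duality between the full evolutions.

\subsection{Precise Results}

\begin{definition}
Let $a_t,b_t\ge0$ and $\lambda_t\in\R$ be continuous in $t$. A \emph{flow with coefficients $(a,\lambda,b)$} is a weakly continuous family $(\nu_t)_{t\ge0}$ of probability measures such that, for all $f\in C^2(0,\infty)$,
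\begin{equation}\label{eq:flow}
\frac{d}{dt}\nu_t(f)=\int(a_t+\lambda_tx-b_tx^2)f'(x)\,\nu_t(dx)
+\frac\tau2\iint xy\,\frac{f'(x)-f'(y)}{x-y}\,\nu_t(dx)\nu_t(dy).
\end{equation}
On each bounded time interval, the supports are required to lie in one compact subset of $(0,\infty)$.
\end{definition}

By a solution of the \emph{spectral equation} we mean a flow $(\mu_t)$ of mean one with coefficients
\begin{equation}\label{eq:main}
a_t=\alpha(t),\qquad \lambda_t=\beta\mu_t(x^2)-\alpha(t),\qquad b_t=\beta .
\end{equation}
Taking $f(x)=x$ shows that this value of $\lambda_t$ is forced by the mean being one.

\begin{theorem}[Scaling Limit]\label{thm:limit}
Under Assumption \ref{ass}, the spectral equation has exactly one solution started from $\mu_0$. For both architectures and every $T<\infty$,
\[
\sup_{t\le T}\mathcal W_1\big(\mu^m_{\lfloor tm\rfloor},\mu_t\big)\to0\quad\text{in probability},
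\]
where $\mathcal W_1$ is the Wasserstein distance. For $s\le t$, the overlap measure $\pi^m_{\lfloor sm\rfloor,\lfloor tm\rfloor}$ converges weakly in probability to the deterministic two-time law $\pi_{s,t}$ of this flow, defined by \eqref{eq:twotime} below.
\end{theorem}

\begin{theorem}[Duality]\label{thm:dual}
Let $(\mu_t)$ solve the spectral equation. Put $H_t=\mu_t(1/x)$, and let $\mu_t^*$ be the image of $\mu_t$ under $x\mapsto1/(H_tx)$. Then $(\mu_t^*)$ solves the spectral equation with $(\alpha(t),\beta)$ replaced by
\begin{equation}
\big(\beta/H_t,\ \alpha(t)H_t\big).
\end{equation}
In particular, let $\mu_t$ and $\pi_{s,t}$ be the limits of a batch normalized network with linear activation. Consider the plain shaped ReLU network with the same $\tau$, with schedule
\[
\alpha^*(t)=2/H_t,
\]
and with inputs satisfying Assumption \ref{ass} for $\mu_0^*$. Its spectrum converges to $\mu_t^*$. Its overlap measure converges to the image of $\pi_{s,t}$ under $(x,y)\mapsto\big(1/(H_sx),\,1/(H_ty)\big)$.
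\end{theorem}

For orthogonal inputs we have $\mu_0^*=\mu_0$, so the two networks can be given the same data.

To describe large depth, let $Q_\mu$ be the left-continuous quantile function of $\mu$. Hilbert's projective distance is
\[
d_H(\mu,\tilde\mu)=\sup_{(0,1)}\log\frac{Q_\mu}{Q_{\tilde\mu}}-\inf_{(0,1)}\log\frac{Q_\mu}{Q_{\tilde\mu}} .
\]
If the means are equal, the supremum is nonnegative and the infimum is nonpositive. In that case $d_H$ bounds $|\log(Q_\mu/Q_{\tilde\mu})|$ at every quantile.

\begin{theorem}[Equilibrium]\label{thm:eq}
Let $\alpha>0$ be constant. Define $\gamma\in(0,1]$, $\eta$ and $x_\pm$ by
\begin{equation}\label{eq:params}
(1-\gamma)\Big(\beta+\frac\alpha{\gamma^2}\Big)^2=\frac{\beta\tau}2,\qquad
\eta=\gamma+\frac{\tau}{\beta+\alpha/\gamma^2},\qquad
x_\pm=\eta\pm\sqrt{\eta^2-\gamma^2}.
\end{equation}
The free generalized inverse Gaussian law
\begin{equation}\label{eq:gig}
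\mu_\infty(dx)=\frac{\sqrt{(x_+-x)(x-x_-)}}{\pi\tau}\Big(\frac\beta x+\frac{\alpha}{\gamma x^2}\Big)\mathbf 1_{[x_-,x_+]}(x)\,dx
\end{equation}
is a stationary solution of the spectral equation. Any two solutions satisfy
\begin{equation}\label{eq:contract}
d_H(\mu_t,\tilde\mu_t)\le e^{-2\sqrt{\alpha\beta}\,t}\,d_H(\mu_0,\tilde\mu_0),
\end{equation}
and $d_H(\mu_t,\mu_\infty)\to0$ exponentially fast, also when $\beta=0$. As $\tau\to\infty$ with $\alpha$ fixed,
\begin{equation}\label{eq:edges}
x_-\sim\frac{\alpha}{2\tau}\ \text{ for both architectures},\qquad
x_+\sim\begin{cases}2\tau/\alpha&\text{without BN},\\ 2\sqrt\tau&\text{with BN}.\end{cases}
\end{equation}
\end{theorem}

Existence, uniqueness and Theorem \ref{thm:eq} are proved in Appendix \ref{app:eq}.

\subsection{Characteristics and Proof of the Duality}\label{sec:char}

Fix a flow $(\nu_t)$, and put
\[
\psi_t(c)=\nu_t(F_c),\qquad v_{t,c}(x)=a_t+\big(\lambda_t-\tau c\,\psi_t(c)\big)x-b_tx^2 .
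\]
The function $\psi$ is $C^1$ on $[0,\infty)^2$. The identity
\[
xy\,\frac{F_c'(x)-F_c'(y)}{x-y}=-c\big(F_c(y)\,xF_c'(x)+F_c(x)\,yF_c'(y)\big)
\]
turns \eqref{eq:flow} into
\begin{equation}\label{eq:psi}
\partial_t\psi_t(c)=\nu_t(v_{t,c}F_c').
\end{equation}
We also have $F_c'=(1-cF_c)^2$, $xF_c'=F_c-cF_c^2$ and $x^2F_c'=F_c^2=-\partial_cF_c$. Compare the coefficients of $1$, $F_c$ and $F_c^2$. This shows that a family $\Phi_s=p_s+q_sF_{c_s}$ with $q_s\ne0$ and $c_s\ge0$ solves
\begin{equation}\label{eq:transport}
\partial_s\Phi_s+v_{s,c_s}\Phi_s'=0
\end{equation}
if and only if
\begin{equation}\label{eq:ode}
\dot p=-aq,\qquad
\dot q=\big(2ac-\lambda+\tau c\,\psi_s(c)\big)q,\qquad
\dot c=\big(a+\tau\psi_s(c)\big)c^2-\lambda c-b .
\end{equation}
We call such a family a \emph{characteristic}. Any terminal value at time $t$ determines a unique characteristic on $[0,t]$. Indeed, the bound $-\dot c\le b+|\lambda|c$ prevents backward blow-up. On bounded sets we have $-\dot c\ge-Cc$, so $c_s\ge0$, with strict inequality if $c_t>0$. By \eqref{eq:psi} and \eqref{eq:transport}, the quantity $\nu_s(\Phi_s)$ does not depend on $s$.

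A \emph{two-time law} of the flow is a probability measure $\pi_{s,t}$ on $[0,\infty)^2$ such that
\begin{equation}\label{eq:twotime}
\iint f(x)\Phi_t(y)\,\pi_{s,t}(dx,dy)=\nu_s(f\Phi_s)
\end{equation}
for all bounded continuous $f$ and all characteristics with $c_t>0$. By uniqueness of Stieltjes transforms there is at most one, and its marginals are $\nu_s$ and $\nu_t$. For the spectral equation, its existence is proved in Section \ref{sec:conv}.

\begin{lemma}[Symmetries]\label{lem:sym}
Let $(\nu_t)$ be a flow with coefficients $(a,\lambda,b)$.
\begin{enumerate}
\item[(i)] For a positive $C^1$ function $\theta_t$, its image under $x\mapsto\theta_tx$ is a flow with coefficients $(\theta a,\ \lambda+\dot\theta/\theta,\ b/\theta)$.
\item[(ii)] Its image under $x\mapsto1/x$ is a flow with coefficients $(b,\ \tau-\lambda,\ a)$.
\end{enumerate}
In both cases, the image of a two-time law is the two-time law of the new flow.
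\end{lemma}

\begin{proof}
(i) The double integral in \eqref{eq:flow} keeps its form under dilation, and the chain rule gives the coefficients. The function $\Phi_s(x/\theta_s)$ has parameter $\tilde c_s=c_s/\theta_s$, and $\tilde c_s\tilde\psi_s(\tilde c_s)=c_s\psi_s(c_s)$. It therefore solves \eqref{eq:transport} for the new flow.

(ii) Write $f(x)=g(1/x)$, $X=1/x$ and $Y=1/y$. Then
\begin{align*}
(a+\lambda x-bx^2)f'(x)&=(b-\lambda X-aX^2)\,g'(X),\\
xy\,\frac{f'(x)-f'(y)}{x-y}&=XY\,\frac{g'(X)-g'(Y)}{X-Y}+Xg'(X)+Yg'(Y),
\end{align*}
which gives the coefficients. If $c_s>0$, then $\Phi_s(1/X)$ is a nonconstant affine function of $F_{\tilde c_s}(X)$ with $\tilde c_s=1/c_s$. Moreover $\tilde c_s\tilde\psi_s(\tilde c_s)=1-c_s\psi_s(c_s)$. This function is transported with velocity
\[
-X^2v_{s,c_s}(1/X)=b_s+\big(\tau-\lambda_s-\tau\tilde c_s\tilde\psi_s(\tilde c_s)\big)X-a_sX^2,
\]
so it is a characteristic of the new flow.

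Both maps are bijections between characteristics with $c_t>0$, so they preserve \eqref{eq:twotime}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Taking $f=1/x$ in \eqref{eq:flow} shows that $H_t$ is $C^1$. Apply Lemma \ref{lem:sym}(ii), and then (i) with $\theta_t=1/H_t$. The resulting flow $(\mu_t^*)$ has mean one, constant coefficient $\beta/H_t$, and quadratic coefficient $\alpha(t)H_t$. This is the first claim. When $\alpha\equiv0$ and $\beta=2$, these are the coefficients of a plain network with the locally Lipschitz schedule $2/H_t$. Theorem \ref{thm:limit} identifies its limits with $\mu_t^*$ and the two-time laws of $(\mu_t^*)$, and Lemma \ref{lem:sym} computes the latter.
\end{proof}

It is convenient to remove the linear coefficient. For a solution $(\mu_t)$ of the spectral equation, put $A_t=\exp\int_0^t(\alpha(s)-\beta\mu_s(x^2))\,ds$. From now on, $\nu_t$ is the image of $\mu_t$ under $x\mapsto A_tx$. It is a flow with
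\begin{equation}\label{eq:gauge}
a_t=\alpha(t)A_t,\qquad\lambda_t=0,\qquad b_t=\beta/A_t,\qquad A_t=\nu_t(x)=\psi_t(0).
\end{equation}
Conversely, dividing such a flow by its mean gives a solution of the spectral equation. For fixed $T$ and $c_*\ge1$, let $\cC_t=[0,\ c_*+\int_t^Tb_s\,ds]$. By \eqref{eq:ode}, the characteristic ending at $\Phi_t=F_c$ with $c\in\cC_t$ satisfies, for $s\le t$,
\begin{equation}\label{eq:domain}
c_s\in\cC_s,\qquad 0<q_s\le1,\qquad \psi_t(c)=p_0+q_0\psi_0(c_0).
\end{equation}

\section{Convergence of the Network}\label{sec:conv}

The spectrum of $V_\ell$ is not a Markov chain, because the activation acts on coordinates. The approximation $\E\,h(z)h(z)^\top\approx I$ needs most entries of $V_\ell-I$ to be small. Under BN these entries are driven by those of $V_\ell^2$, which are driven by those of $V_\ell^3$, and so on.

We close this hierarchy by following the whole matrix $\Phi_s(V)$ along a characteristic. At each layer we show that $F_c$ of the rescaled covariance is a scalar matrix plus two errors. One has entries of order $L/\sqrt m$, and the other has trace norm $o(m)$. The activation turns the first kind of error into the second, and acts almost boundedly on the second. We do not need a bounded largest eigenvalue. The Taylor errors caused by large eigenvalues are controlled by the trace that BN removes, whose total is $O(m)$.

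\subsection{Full Derivation}

Fix $T$ and $c_*\ge1$, and consider layers up to $Tm$. Two constants $K,D\ge1$ will be chosen below. Constants $C$ do not depend on $K$, $D$ or $m$, while $C_K$ may depend on $K$. All statements are for $m$ large enough.

\paragraph{Rescaling and good layers.}
With $z\sim\cN(0,V_k)$ and $r$ as in \eqref{eq:chain}, define
\begin{equation}
\kappa_k=\E\,r^{-\beta},\qquad g_0=1,\qquad g_{k+1}=\frac{g_k}{(1-\epsilon_{k+1}^2)\kappa_k},\qquad Y_k=g_kV_k .
\end{equation}
Thus $g_{k+1}$ is $\cF_k$-measurable. The error and its weight are
\begin{equation}
e_k=m^{1-\delta}+\sup_{c\in\cC_{k/m}}\min_E\big\|F_c(Y_k)-\psi_{k/m}(c)I-E\big\|_1,
\qquad w_k=\frac1m+\frac{\beta\|Y_k\|_F^2}{m^2},
\end{equation}
where $E$ ranges over symmetric matrices with $\|E\|_{\max}\le KL/\sqrt m$. Call layer $k$ \emph{good} if $e_k\le m^{1-\delta/2}$ and $\max_i(Y_k)_{ii}\le D$. Let $\sigma$ be the first layer that is not good. We only use these definitions for $k\le\sigma$, and Appendix \ref{app:layer} shows that $\kappa_k$ is finite for $k<\sigma$.

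For $k<\sigma$ and $c\in\cC_{k/m}$ we have
\begin{equation}\label{eq:good}
|\Tr F_c(Y_k)-m\psi_{k/m}(c)|\le e_k,\qquad \|Y_k\|_F\le Ce_k,\qquad |g_k-A_{k/m}|\le Ce_k/m .
\end{equation}
The first two bounds follow from $KL\sqrt m\le m^{1-\delta}$. For the third, in the plain case $g_k=\prod_{j=1}^k(1-\epsilon_j^2)^{-1}=A_{k/m}+O(1/m)$. With BN we have $|P\varphi_k(\hat z)|=\sqrt m+O(1)$, so $\Tr V_k=m+O(\sqrt m)$ for $k\ge1$, and we apply the first bound with $c=0$. Dividing the decomposition at $c=0$ by $g_k$ now gives symmetric matrices $E,\cE$ with
\begin{equation}\label{eq:decomp}
V_k=I+E+\cE,\qquad\|E\|_{\max}\le CKL/\sqrt m,\qquad\|\cE\|_1\le Ce_k .
\end{equation}

For $k<\sigma$, the Gaussian quadratic form $r^2$ has mean $1+o(1)$, and $\|V_k\|_F\le Cm^{1-\delta/2}$. By Bernstein's inequality, the event $\frac12\le r\le2$ fails with probability at most $2\exp(-m^{\delta/2}/C)$. From now on, at every step $k<\sigma$, we draw each neuron \emph{conditioned on this event}. We leave the formula for $\kappa_k$ unchanged. There are $O(m^3)$ neurons, so this chain can be coupled to agree with the network up to layer $\sigma\wedge Tm$ with probability $1-o(1)$.

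\paragraph{One layer.}
The next two lemmas are proved in Appendix \ref{app:layer}. In both, $k<\sigma$, $t'=(k+1)/m\le T$, $Y=Y_k$ and $\bar Y=\E[Y_{k+1}\mid\cF_k]$.

\begin{lemma}[Mean Update]\label{lem:mean}
We have
\begin{equation}\label{eq:mean}
\Big\|\bar Y-Y-\frac1m\big(a_{t'}I-b_{t'}Y^2\big)\Big\|_1\le C_KL\,w_ke_k ,
\end{equation}
\begin{equation}\label{eq:apriori}
\bar Y_{ii}\le Y_{ii}+\frac{C(1+Y_{ii})}m,\qquad
\Tr\bar Y\le\Tr Y-\frac{\beta\|Y\|_F^2}{Cm}+C,\qquad Y\preceq2\bar Y+I .
\end{equation}
\end{lemma}

\begin{lemma}[Resolvent Update]\label{lem:res}
We have $\Tr Y_{k+1}\le Cm$. For each $c\in\cC_{t'}$,
\begin{equation}\label{eq:step}
F_c(Y_{k+1})=F_c(Y)+\frac1m(v_{t',c}F_c')(Y)+M_k(c)+\widetilde M_k(c)+R_k(c),
\end{equation}
where $\|R_k(c)\|_1\le C_KLw_ke_k$. The matrices $M_k(c)$ and $\widetilde M_k(c)$ are symmetric, and $M_k(0)=Y_{k+1}-\bar Y$. Conditionally on $\cF_k$, both have mean zero and satisfy the following.
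\begin{enumerate}
\item[(i)] Each entry of $M_k(c)$ is an average of $n$ independent centered variables of subexponential norm at most $CD$.
\item[(ii)] $\E(\Tr BM_k(c))^2\le C\|B\|^2$ for every $\cF_k$-measurable matrix $B$.
\item[(iii)] $\E\|\widetilde M_k(c)\|_F^N\le C_N(L/\sqrt m)^N$ for every $N\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the convergence in Theorem \ref{thm:limit}]
\emph{Step 1: martingale bounds.} For $\ell\le Tm$ and $c\in\cC_{\ell/m}$, take the characteristic ending at $F_c$ at time $\ell/m$. It is deterministic. Abbreviate its values at time $k/m$ by $\Phi_k,q_k,c_k$. With probability $1-o(1)$, simultaneously for all $\ell$ and all $c\in\cC_{\ell/m}\cap m^{-2}\mathbb Z$,
\begin{gather}
\Big\|\sum_{k<\ell\wedge\sigma}q_{k+1}M_k(c_{k+1})\Big\|_{\max}+\Big\|\sum_{k<\ell\wedge\sigma}M_k(0)\Big\|_{\max}\le\frac{CDL}{\sqrt m},\label{eq:m1}\\
\Big\|\sum_{k<\ell\wedge\sigma}q_{k+1}\widetilde M_k(c_{k+1})\Big\|_1\le m^{1-\delta}.\label{eq:m2}
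\end{gather}
To see this, use the inequalities (B1) and (B2) stated in Appendix \ref{app:layer}. Each entry in \eqref{eq:m1} is a sum of at most $Tmn$ martingale differences of subexponential norm at most $CD/n$. By (B1) and $m/n\le C/m$, its bound fails with probability at most $m^{-10}$ when $C$ is large. By (B2), the Frobenius norm of the sum in \eqref{eq:m2} has $N$th moment at most $C_NL^N$. We then use $\|\cdot\|_1\le\sqrt m\|\cdot\|_F$, $\delta<\frac12$, and Markov's inequality with $N$ large. A union bound covers the $O(m^3)$ pairs $(\ell,c)$ and the $m^2$ entries.

In Steps 2 and 3 we work on this event and take $\ell\le\sigma\wedge Tm$.

\emph{Step 2: the diagonal and the total weight.} By \eqref{eq:apriori} and \eqref{eq:m1},
\[
(Y_\ell)_{ii}\le(V_0)_{ii}+1+\frac Cm\sum_{k<\ell}\big(1+(Y_k)_{ii}\big).
\]
Gr\"onwall's inequality bounds $(Y_\ell)_{ii}$ by a constant independent of $K$ and $D$. We choose $D$ to be this constant. Summing the trace inequality in the same way gives
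\[
0\le\Tr Y_\ell\le Cm-\frac{\beta}{Cm}\sum_{k<\ell}\|Y_k\|_F^2 .
\]
Consequently,
\begin{equation}\label{eq:budget}
\sum_{k<\ell}w_k\le C .
\end{equation}

\emph{Step 3: summing along a characteristic.} By \eqref{eq:transport},
\[
\partial_s\Phi_s(x)=-q_s\,v_{s,c_s}(x)\,(1+c_sx)^{-2}.
\]
Since $|\dot c_s|\le C(c_s^2+\beta)$, we have $|\dot c_s|x/(1+c_sx)\le C(1+\beta x)$. Hence, for $x\ge0$, the displayed function is Lipschitz in $s$ with constant $C(1+x+\beta x^3)$. It follows that
\[
\Big|\Phi_{k+1}(x)+\frac1m\big(v_{t',c_{k+1}}\Phi_{k+1}'\big)(x)-\Phi_k(x)\Big|\le\frac{C(1+x+\beta x^3)}{m^2}.
\]
At $Y_k$ this error has trace norm at most $Cw_ke_k$, because $\Tr Y_k^3\le Ce_k\|Y_k\|_F^2$. Multiply \eqref{eq:step}, taken at $c_{k+1}$, by $q_{k+1}$ and sum. For $j\le\ell$ we obtain
\begin{equation}\label{eq:tele}
F_c(Y_\ell)=\Phi_j(Y_j)+\sum_{j\le k<\ell}q_{k+1}\big(M_k+\widetilde M_k\big)(c_{k+1})+R,\qquad
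\|R\|_1\le C_KL\sum_{k<\ell}w_ke_k .
\end{equation}

Take $j=0$. The map $F_c$ is $1$-Lipschitz in trace norm on positive semidefinite matrices, by \eqref{eq:resid}. Assumption \ref{ass} and \eqref{eq:domain} therefore give
\[
\|\Phi_0(Y_0)-\psi_{\ell/m}(c)I-E_0\|_1\le Cm^{1-\delta}
\]
for a symmetric $E_0$ with $\|E_0\|_{\max}\le CL/\sqrt m$. By \eqref{eq:m1}, we can fix $K$, depending only on $C$ and $D$, so that $E_0+\sum_kq_{k+1}M_k(c_{k+1})$ is an admissible $E$ in the definition of $e_\ell$. Passing from the grid to all $c$ costs $O(1)$, since $\|F_c(Y_\ell)-F_{c'}(Y_\ell)\|_1\le|c-c'|\Tr Y_\ell^2\le Cm^2|c-c'|$ and $\psi$ is Lipschitz. With \eqref{eq:m2}, this proves
\[
e_\ell\le Cm^{1-\delta}+C_KL\sum_{k<\ell}w_ke_k .
\]
Gr\"onwall's inequality and \eqref{eq:budget} yield
\begin{equation}\label{eq:final}
e_\ell\le Cm^{1-\delta}\exp\big(C_K\sqrt{\log m}\big)=m^{1-\delta+o(1)} .
\end{equation}
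Thus every layer $\ell\le\sigma\wedge Tm$ is good, which forces $\sigma>Tm$.

By \eqref{eq:good}, $\frac1m\Tr F_c(Y_\ell)-\psi_{\ell/m}(c)$ and $g_\ell-A_{\ell/m}$ tend to zero, uniformly in $\ell\le Tm$ and $c\le c_*$. Along any sequence with $\ell/m\to t$, the values $c>0$ give weak convergence of the spectrum of $Y_\ell$ to $\nu_t$, and $c=0$ gives convergence of the mean. Together these give convergence in $\mathcal W_1$. The convergence is uniform because $[0,T]$ is compact and $\nu_t$ is continuous. Dividing by $g_\ell$ proves the claim for $V_\ell$.

\emph{Step 4: overlaps.} Let $j=\lfloor sm\rfloor$, $\ell=\lfloor tm\rfloor$ and $c\in(0,c_*]$. Let $B=f(Y_j)$ with $f$ bounded and continuous. Multiply \eqref{eq:tele} by $B/m$ and take the trace. The remainder vanishes by \eqref{eq:budget} and \eqref{eq:final}. The martingale, stopped at $\sigma$, has variance $O(L^2/m)$ by Lemma \ref{lem:res}(ii) and (iii). Characteristics depend continuously on their terminal time, so
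\[
\frac1m\Tr f(Y_j)F_c(Y_\ell)\to\nu_s(f\Phi_s)\quad\text{in probability},
\]
where $\Phi$ is the characteristic with $\Phi_t=F_c$. The overlap measures of $(Y_j,Y_\ell)$ are tight because their marginals converge. Since $c_*$ is arbitrary, every subsequential limit satisfies \eqref{eq:twotime}. Hence the two-time law of $(\nu_t)$ exists and is the limit. Lemma \ref{lem:sym}(i) transfers this to $(V_j,V_\ell)$ and $(\mu_t)$.
\end{proof}

\section{Discussion}

\textbf{Normalization and Shaping Are Complementary.} Finite width spreads the spectrum in both directions. Shaping lifts small eigenvalues, and BN lifts small eigenvalues of the inverse. Formula \eqref{eq:edges} quantifies the difference. When $m^2/n$ is large, adding BN to a shaped network lowers the upper edge from order $\tau$ to order $\sqrt\tau$, and leaves the lower edge unchanged to leading order. The lower edge is proportional to the shaping strength.

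\textbf{The Shaping Strength of Batch Normalization.} Under inversion, one BN layer corresponds to a shaped ReLU with $\epsilon^2=2/(mH_t)$. Jensen's inequality gives $H_t\ge1$, so this is at most $2/m$. It weakens as the batch grows and as small eigenvalues accumulate. Shaping has a free parameter, so its strength can be kept constant through the network.

\textbf{Scope of the Results.} The theorems concern initialization, shaped or linear activations, and inputs satisfying Assumption \ref{ass}. They describe the bulk of the spectrum and do not exclude $o(m)$ outliers. The equilibrium is reached by sending $t\to\infty$ after $m\to\infty$. We have not shown that the duality extends to gradients or to training, and this seems to us the most interesting next question.

\appendix

\section{Analysis of the Spectral Equation}\label{app:eq}

We work with the equivalent form \eqref{eq:gauge}.

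\paragraph{Uniqueness.}
Let $\nu$ and $\tilde\nu$ be two such flows with the same initial law. Define $\cC_t$ from $\nu$, and put $\varepsilon(t)=\sup_{c\in\cC_t}|\psi_t(c)-\tilde\psi_t(c)|$. Taking $c=0$ gives $|A_t-\tilde A_t|\le\varepsilon(t)$. For the characteristic of $\nu$ ending at $F_c$, equations \eqref{eq:psi} and \eqref{eq:transport} give
\[
\tilde\psi_t(c)-\psi_t(c)=\int_0^t\tilde\nu_s\big((\tilde v_{s,c_s}-v_{s,c_s})\Phi_s'\big)\,ds .
\]
By \eqref{eq:domain} and the compactness of the supports, the integrand is at most $C\varepsilon(s)$ in absolute value. Gr\"onwall's inequality gives $\varepsilon\equiv0$, and so $\nu=\tilde\nu$.

\paragraph{Existence.}
Start $N$ particles at the distinct points $x_i(0)=Q_{\mu_0}(\frac{i}{N+1})e^{i/N^2}$, and let
\begin{equation}\label{eq:particles}
\dot x_i=a-bx_i^2+\frac\tau N\sum_{j\ne i}\frac{x_ix_j}{x_i-x_j},\qquad a=\alpha(t)A,\quad b=\beta/A,\quad A=\frac1N\sum_ix_i .
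\end{equation}
Work on $[0,T]$, for as long as the particles are positive and distinct. Let $\mathsf m_k=\frac1N\sum_ix_i^k$, $\omega=\tau+\sup_{[0,T]}\alpha$ and $R=\max_ix_i(0)$. Symmetrizing the interaction gives
\[
\dot{\mathsf m}_1\le\omega\mathsf m_1,\qquad \dot{\mathsf m}_k\le k\omega\sum_{l=1}^{k-1}\mathsf m_l\mathsf m_{k-l}\quad(k\ge2).
\]
By induction and the recursion for the Catalan numbers, $\mathsf m_k\le\mathrm{Cat}_{k-1}(Re^{\omega t})^k$. Letting $k\to\infty$ gives
\begin{equation}\label{eq:support}
\max_ix_i(t)\le4Re^{\omega t}.
\end{equation}
Now put $\theta=e^{-\tau(1-1/N)t}$. The points $\theta/x_i$ solve the same equation with $(a,b)$ replaced by $(\theta b,a/\theta)$. By Jensen's inequality, $\theta b$ is at most $\beta$ times their mean, so the same argument bounds them. Hence the particles stay in a compact subset of $(0,\infty)$ that does not depend on $N$.

In the coordinates $\zeta_i=\log x_i$, the system is
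\begin{equation}\label{eq:log}
\dot\zeta_i=U(\zeta_i-\log A)+\frac\tau N\sum_{j\ne i}\frac1{e^{\zeta_i-\zeta_j}-1},\qquad U(\xi)=\alpha e^{-\xi}-\beta e^{\xi}.
\end{equation}
Let $\mathcal S=\sum_{i<j}\log\sinh\frac{\zeta_j-\zeta_i}2$ and $U_i=U(\zeta_i-\log A)$. Using $\frac1{e^\xi-1}=\frac12\coth\frac\xi2-\frac12$, we find
\[
\dot{\mathcal S}=\frac\tau N|\nabla\mathcal S|^2+\frac12\sum_{i<j}(U_j-U_i)\coth\frac{\zeta_j-\zeta_i}2\ge-C_N .
\]
So the particles never collide, and the solution is global. Its empirical measure satisfies \eqref{eq:flow} up to the diagonal terms of the double integral, which are $O(1/N)$. By the Arzel\`a--Ascoli theorem it has subsequential limits, and these are flows satisfying \eqref{eq:gauge}. By uniqueness, the whole sequence converges.

\begin{proof}[Proof of Theorem \ref{thm:eq}]
\emph{Stationarity.} The left side of the first equation in \eqref{eq:params} decreases strictly from $\infty$ to $0$ on $(0,1]$, so $\gamma$ is well defined. Let $\varrho(y)=\frac1\pi\sqrt{(x_+-y)(y-x_-)}$ on $[x_-,x_+]$. The Cauchy transform of the semicircle law gives
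\[
\int\varrho=\frac{\eta^2-\gamma^2}2,\qquad\int\frac\varrho y=\eta-\gamma,\qquad\int\frac\varrho{y^2}=\frac{\eta-\gamma}\gamma,\qquad
\mathrm{p.v.}\!\int\frac{\varrho(y)}{x-y}\,dy=x-\eta,
\]
the last for $x\in(x_-,x_+)$. Put $\vartheta=\beta+\alpha/\gamma^2$, so that $\eta-\gamma=\tau/\vartheta$. Then $\mu_\infty$ has mass $(\eta-\gamma)\vartheta/\tau=1$ and mean $\gamma+\beta\tau/(2\vartheta^2)=1$. Using $\frac{x}{y(x-y)}=\frac1y+\frac1{x-y}$, we also get
\[
\tau\;\mathrm{p.v.}\!\int\frac{xy}{x-y}\,\mu_\infty(dy)=\beta x(x-\eta)+\frac\alpha\gamma(x-\gamma).
\]
The second term of \eqref{eq:flow} is the integral of this function against $f'\,d\mu_\infty$. It cancels the first term when the coefficients are $(\alpha,\ \beta\eta-\alpha/\gamma,\ \beta)$. Since the mean is one, $\mu_\infty$ is a stationary solution.

\emph{Contraction.} Run \eqref{eq:log} from the two initial laws, and put $\Delta_i=\zeta_i-\tilde\zeta_i$ and $\bar\Delta=\log(A/\tilde A)$. Then $\min_i\Delta_i\le\bar\Delta\le\max_i\Delta_i$. Let $\chi\ge0$ be a lower bound for $-U'(\xi)=\alpha e^{-\xi}+\beta e^\xi$ on an interval containing all arguments of $U$ in both systems.

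Suppose $\Delta_i$ is maximal. For each $j\ne i$ we have $\zeta_i-\zeta_j\ge\tilde\zeta_i-\tilde\zeta_j$, and the two sides have the same sign. The function $1/(e^\xi-1)$ decreases on each half-line, so
\[
\dot\Delta_i\le U(\zeta_i-\log A)-U(\tilde\zeta_i-\log\tilde A)\le-\chi(\Delta_i-\bar\Delta).
\]
In the same way, $\dot\Delta_i\ge\chi(\bar\Delta-\Delta_i)$ when $\Delta_i$ is minimal. Therefore $\max_i\Delta_i-\min_i\Delta_i$ decays at rate at least $\chi$. Its initial value is at most $d_H(\mu_0,\tilde\mu_0)$.

As $N\to\infty$, the quantile functions converge at continuity points, and left continuity extends the bound to all points. Since $d_H$ is invariant under dilations,
\[
d_H(\mu_t,\tilde\mu_t)\le e^{-\chi t}d_H(\mu_0,\tilde\mu_0).
\]
We may always take $\chi=2\sqrt{\alpha\beta}$, which proves \eqref{eq:contract}.

When $\beta=0$, inequality \eqref{eq:contract} still shows that every $\mu_t$ is supported below $R'=x_+e^{d_H(\mu_0,\mu_\infty)}$. Restart the particle systems from $\mu_t$ and $\mu_\infty$ at any integer time. The mean $A$ is nondecreasing, so \eqref{eq:support} gives $x_i/A\le5R'e^\omega$ for one unit of time and large $N$. We may thus take $\chi=\alpha/(5R'e^\omega)$ on every unit interval, which gives exponential convergence.

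\emph{Edges.} For $\beta=0$ we have $\gamma=1$ and $\eta=1+\tau/\alpha$. For $\beta=2$ and $\tau\to\infty$, we have $\gamma\to0$ and $\vartheta\sim\sqrt\tau$, so $\gamma^2\sim\alpha/\sqrt\tau$ and $\eta\sim\sqrt\tau$. In both cases $x_+\sim2\eta$ and $x_-=\gamma^2/x_+$, which gives \eqref{eq:edges}.
\end{proof}

\section{Technical Lemmas for a Single Layer}\label{app:layer}

We use three standard inequalities.
\begin{enumerate}
\item[(B1)] (Bernstein.) If $X_1,\dots,X_J$ are martingale differences with conditional subexponential norms at most $B$, then
\[
\mathbb P\Big(\Big|\sum_jX_j\Big|>u\Big)\le2\exp\big(-C^{-1}\min\{u^2/(JB^2),\,u/B\}\big).
\]
\item[(B2)] (Burkholder; see \citealp{pinelis}.) For martingale differences in a Hilbert space and $N\ge2$,
\[
\Big\|\sum_jX_j\Big\|_{L^N}\le C_N\Big(\sum_j\|X_j\|_{L^N}^2\Big)^{1/2}.
\]
\item[(B3)] (Matrix Bernstein; \citealp{tropp}.) Let $\xi\in\R^m$ satisfy $\E\,\xi\xi^\top\preceq I$ and $|\xi|^2\le B$, with $B\ge1$. For $u\le1$, the average of $n$ independent copies of $\xi\xi^\top$ differs from its mean by more than $u$ in operator norm with probability at most $2m\exp(-nu^2/(CB))$.
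\end{enumerate}
For $X,X'\succeq0$ we also have the identity
\begin{equation}\label{eq:resid}
F_c(X')-F_c(X)=(I+cX)^{-1}(X'-X)(I+cX')^{-1}.
\end{equation}
Thus $F_c$ is $1$-Lipschitz in trace norm. Since $\|cF_c(X)\|\le1$, the function $xF_c'=F_c-cF_c^2$ is $3$-Lipschitz in trace norm.

Below we condition on $\cF_k$, with $k<\sigma$. We write $V,e,w,\kappa$ for $V_k,e_k,w_k,\kappa_k$, and $\epsilon,\varphi$ for $\epsilon_{k+1},\varphi_{k+1}$. The symbol $O_1(u)$ denotes a matrix of trace norm at most $Cu$. From \eqref{eq:good},
\begin{equation}\label{eq:basic}
\Tr V=m+O(e),\qquad\|V\|_F\le Ce,\qquad \E|\hat z-z|^2\le m\,\E(1-r^2)^2\le Ce^2/m .
\end{equation}
The last bound uses $\operatorname{Var}(r^2)=2\|V\|_F^2/m^2$. Conditioning on $\frac12\le r\le2$ changes the mean of any quantity with polynomially bounded second moment by $O(m^{-10})$. We may therefore compute such means under $\cN(0,V)$.

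\begin{proof}[Proof of Lemma \ref{lem:mean}]
The law of $\hat z$ is symmetric and $h$ is even, so $\E\,\hat zh(\hat z)^\top=0$. Hence
\[
\bar Y=g_{k+1}\big((1-\epsilon^2)S+\epsilon^2P\Gamma P\big)+O_1(m^{-10}),\qquad S=\E\,\hat z\hat z^\top,\quad\Gamma=\E\,h(\hat z)h(\hat z)^\top .
\]

\emph{Normalization.} We claim that
\begin{equation}\label{eq:S}
S=\kappa\Big(V-\frac\beta mV^2(I+Z)\Big),\qquad\kappa=1+O(e/m),\qquad\|Z\|\le Ce/m,
\end{equation}
where $Z$ is a function of $V$. This is trivial for $\beta=0$. For $\beta=2$ we write $|z|^{-2}=\int_0^\infty\exp(-s|z|^2)\,ds$, as in \citet{yang}, and obtain
\[
S=m\int_0^\infty V(I+2sV)^{-1}\det(I+2sV)^{-1/2}\,ds .
\]
Concavity of the logarithm gives
\[
\exp(-s\Tr V)\le\det(I+2sV)^{-1/2}\le(1+2s\|V\|)^{-\Tr V/(2\|V\|)} .
\]
For $j=0,1,2$, the integral $J_j=\int_0^\infty s^j\det(I+2sV)^{-1/2}ds$ therefore lies between $j!/(\Tr V)^{j+1}$ and $j!/\prod_{l=1}^{j+1}(\Tr V-2l\|V\|)$. By \eqref{eq:basic},
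\[
J_j=j!\,m^{-j-1}\big(1+O(e/m)\big).
\]
Finally, $\kappa=mJ_0$ and $0\le\frac{x}{1+2sx}-(x-2sx^2)\le4s^2x^3$. Together with $\|V\|\le Ce$, this proves \eqref{eq:S}.

\emph{Activation.} We claim that
\begin{equation}\label{eq:Gamma}
\|P\Gamma P-I\|_1\le C_KLe .
\end{equation}
Since $\|P\Gamma P-I\|_1\le\|\Gamma-I\|_1+1$, it suffices to treat $\Gamma$. The function $h$ is Lipschitz, and $\|uu^\top-\tilde u\tilde u^\top\|_1\le|u-\tilde u|(|u|+|\tilde u|)$. So \eqref{eq:basic} gives $\Gamma=\E\,h(z)h(z)^\top+O_1(e)$.

Let $\rho$ be the correlation matrix of $V$, where a coordinate of variance zero is taken to be uncorrelated with the others. Let $h_l$ be the coefficient of $h$ on the orthonormal Hermite polynomial of degree $2l$, so that $\sum_{l\ge1}h_l^2=1$. By homogeneity of $|x|$,
\[
\E\,h(z)h(z)^\top=V\circ Q+\frac{2}{\pi-2}\,uu^\top,\qquad
Q_{ij}=\sum_{l\ge1}h_l^2\rho_{ij}^{2l-1},\qquad u_i=\sqrt{V_{ii}}-1 .
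\]
By \eqref{eq:decomp}, $|u|^2\le\sum_i|V_{ii}-1|\le Ce$. The Schur product theorem shows that $Q$ is a correlation matrix, and $|Q_{ij}|\le|\rho_{ij}|$. In particular,
\[
V\circ Q-I=E\circ Q+\cE\circ Q .
\]
The entrywise product with $Q$ preserves positivity and trace. Splitting $\cE$ into its positive and negative parts gives $\|\cE\circ Q\|_1\le\|\cE\|_1\le Ce$.

To bound $E\circ Q$, let $\mathcal B=\{i:V_{ii}<\frac12\}$, so that $|\mathcal B|\le2\sum_i|V_{ii}-1|\le Ce$. For $i,j\notin\mathcal B$ we have $|Q_{ij}|\le2|V_{ij}|$. That block of $E\circ Q$ therefore has Frobenius norm at most $2\|E\|_{\max}\|V\|_F$. The rest is a sum of at most $2|\mathcal B|$ matrices supported on one row or one column, each of trace norm at most $\sqrt m\|E\|_{\max}$. Hence
\[
\|E\circ Q\|_1\le2\sqrt m\,\|E\|_{\max}\big(\|V\|_F+|\mathcal B|\big)\le CKLe,
\]
which proves \eqref{eq:Gamma}.

\emph{Conclusion.} By \eqref{eq:S} and the definition of $g_{k+1}$,
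\begin{equation}\label{eq:Ybar}
\bar Y=Y-\frac{\beta}{mg_k}Y^2(I+Z)+\frac{\alpha(t')g_{k+1}}mP\Gamma P+O_1(m^{-10}).
\end{equation}
Both $g_k$ and $g_{k+1}$ equal $A_{t'}+O(e/m)$. Replacing the second term by $-b_{t'}Y^2/m$ costs at most $C\beta\|Y\|_F^2e/m^2$ in trace norm. Replacing the third by $a_{t'}I/m$ costs at most $C_KLe/m$. This proves \eqref{eq:mean}.

For \eqref{eq:apriori}, note that $\|Z\|=o(1)$ and $\|Y\|=o(m)$. In particular $S\preceq\kappa V$, so $\Gamma_{ii}\le C(1+Y_{ii})$ and $\Tr\Gamma\le Cm$. Also $P\Gamma P\succeq0$ and $(P\Gamma P)_{ii}\le2\Gamma_{ii}+2\Tr\Gamma/m$. All three inequalities now follow from \eqref{eq:Ybar}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:res}]
The matrix $Y_{k+1}$ is an average of $n$ independent copies of $yy^\top$, where $y=\sqrt{g_{k+1}}P\varphi(\hat z)$. Because $\frac12\le r\le2$ and $\epsilon\le C/\sqrt m$,
\begin{equation}\label{eq:y}
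|y|^2\le Cm,\qquad|P\varphi(\hat z)-\hat z|\le C .
\end{equation}
This gives the trace bound. Put $\Xi=Y_{k+1}-\bar Y$, $G=(I+c\bar Y)^{-1}$ and $G'=(I+cY_{k+1})^{-1}$. By \eqref{eq:resid},
\[
F_c(Y_{k+1})=F_c(\bar Y)+G\Xi G-\Theta,\qquad\Theta=G\Xi(G-G')=c\,G\Xi G'\Xi G .
\]
Define $M_k(c)=G\Xi G$ and $\widetilde M_k(c)=\E\Theta-\Theta$.

\emph{Claims (i) and (ii).} Let $G_i$ be the $i$th column of $G$. By \eqref{eq:y}, $|G_i^\top y|\le C|G_i^\top z|+C$. By \eqref{eq:apriori} and $G\bar YG\preceq\bar Y$,
\[
G_i^\top VG_i\le C(\bar Y_{ii}+1)\le CD .
\]
The conditioning event has probability at least $\frac12$, so $G_i^\top y$ has subgaussian norm at most $C\sqrt D$. A product of two such variables has subexponential norm at most $CD$, which is (i). Claim (ii) follows from $|y^\top GBGy|\le Cm\|B\|$ and $m^2/n\le C$.

\emph{Claim (iii).} By (B2), $\E\|\Xi\|_F^N\le C_N(m/\sqrt n)^N\le C_N$. Apply (B3) to $\xi=\sqrt c\,G^{1/2}y$, whose second moment matrix is $cF_c(\bar Y)\preceq I$. It shows that $\widetilde\Xi=cG^{1/2}\Xi G^{1/2}$ has norm at most $C_NL/\sqrt m$, except with probability $m^{-N}$. We have $G'=G^{1/2}(I+\widetilde\Xi)^{-1}G^{1/2}$, and $\|G-G'\|\le1$ always. Hence
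\[
\E\|G-G'\|^N\le C_N(L/\sqrt m)^N .
\]
Now (iii) follows from $\|\Theta\|_F\le\|\Xi\|_F\|G-G'\|$ and the Cauchy--Schwarz inequality.

\emph{The mean of $\Theta$.} The same moment bounds give
\[
\E\|\Theta-c\,G\Xi G\Xi G\|_1\le c\,\E\big[\|\Xi\|_F^2\|G-G'\|\big]\le CL/\sqrt m\le Ce/m .
\]
By independence of the neurons,
\[
\E\,\Xi G\Xi=\frac1n\Big(\E\big[(y^\top Gy)\,yy^\top\big]-\bar YG\bar Y\Big).
\]
Here $c\|\bar YG\bar Y\|_1\le\Tr\bar Y\le Cm$. By \eqref{eq:basic} and \eqref{eq:y}, $\E|y^\top Gy-g_{k+1}z^\top Gz|\le Ce$. The Gaussian form $z^\top Gz$ has variance at most $2\|V\|_F^2\le Ce^2$. Since $\E\,y^\top Gy=\Tr F_c(\bar Y)$, it follows that $\E|y^\top Gy-\Tr F_c(\bar Y)|\le Ce$. Using $|y|^2\le Cm$ and $m/n\le C/m$, we get
\[
\E\Theta=\frac cn\Tr F_c(\bar Y)\;G\bar YG+O_1(e/m).
\]

Since $w\le Cm^{-\delta}$, estimate \eqref{eq:mean} implies $\|\bar Y-Y\|_1\le Ce$. The Lipschitz bounds after \eqref{eq:resid}, together with \eqref{eq:good}, then give
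\[
\Tr F_c(\bar Y)=m\psi_{t'}(c)+O(e),\qquad G\bar YG=YF_c'(Y)+O_1(e).
\]
Also $m^2/n=\tau+O(e/m)$. Therefore
\begin{equation}\label{eq:Theta}
\E\Theta=\frac{\tau c\,\psi_{t'}(c)}m\,YF_c'(Y)+O_1(e/m).
\end{equation}

\emph{The drift.} For each eigenvalue $x$ of $Y$, the point $\tilde x=x+(a_{t'}-b_{t'}x^2)/m$ is at least $x/2$, because $\|Y\|=o(m)$. Since $|F_c''(\xi)|\le\min(2c,2/\xi)$ for $\xi\ge0$,
\[
|F_c(\tilde x)-F_c(x)-(\tilde x-x)F_c'(x)|\le C(1+\beta x^3)/m^2 .
\]
The sum of these errors over the eigenvalues is at most $Cwe$. With \eqref{eq:mean} and \eqref{eq:resid}, this gives
\[
\Big\|F_c(\bar Y)-F_c(Y)-\frac1m(a_{t'}I-b_{t'}Y^2)F_c'(Y)\Big\|_1\le C_KLwe .
\]
Subtracting \eqref{eq:Theta} and using $e/m\le we$ proves \eqref{eq:step}.
\end{proof}

\end{document}
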